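\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\def\Sl{\underline{S}_{l}}
\def\qed{\hfill \ensuremath{\Box}}

\begin{document}

\title{Minimal-time bioremediation over all connections\\ between compartments: exact value and sharp limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a polluted water resource treated by a side bioreactor at quasi-steady state. The resource consists of $n$ perfectly mixed compartments of fixed volumes, and the locations of the pumps and all the flows between compartments may be chosen freely at each time. For any $n$, any volumes and any initial concentrations, we give a formula for the infimum of the treatment time. It is a lower bound for every prescribed geometry. It is approached by connecting the compartments in series in the order of their concentrations, with a non-increasing flow rate, and stirring rapidly at the end.
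In a second part, the initial pollution is uniform and the growth function is non-decreasing and concave. Equal volumes are then optimal. The gain over a homogeneous resource is at most a factor $n$, and at most a factor $2+\ln(R-1)$ when the concentration has to be divided by $R\geq2$. Neither bound can be lowered. For small thresholds and a growth function of finite slope at zero, we show that the two-compartment optimum of Gajardo, Ram\'{\i}rez, Rapaport and Harmand can be shortened by at least $12\%$, and we find the best asymptotic constant for each $n$.
\end{abstract}

\section{Introduction}

A lake or a reservoir that carries too much of a nutrient can be cleaned without being drained. Water is pumped to a small bioreactor, separated from the biomass, and sent back. Treated water then mixes with untreated water, so the duration of the operation depends on how water circulates inside the resource.

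Gajardo, Ram\'{\i}rez, Rapaport and Harmand \cite{GRRH} posed the corresponding minimal-time problem. They solved it for a homogeneous resource and for two compartments in series, and observed that the second geometry is faster when the pollution is high enough. Later works treat an active zone coupled with a dead zone \cite{dead}, two patches with one pump each and a diffusive exchange \cite{RRR}, and a controlled recirculation between the intake and the outlet \cite{RR}; see the survey \cite{survey}. To our knowledge, the optimal syntheses obtained so far concern at most two compartments, with a prescribed pattern of connections.

We ask here how much can be gained by any choice of connections, including choices that vary with time. Two results from other fields point to compartments in series. When all flows are fixed multiples of the pumping rate, the residence time in the resource has a phase-type distribution. Aldous and Shepp \cite{AS} showed that the Erlang law, which corresponds to equal tanks in series, has the least variance among such distributions of given order and mean. O'Cinneide \cite{OC} showed that it is the least in the convex order. Besides, Fritz and Rivera \cite{FR}, with an argument that they credit to an online contributor, proved that a sorted countercurrent scheme is optimal for moving water between identical tanks by pairwise equilibrations. These results do not cover our problem, for two reasons.
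\begin{itemize}
\item[-] The network is a control. It changes with time, it links compartments of unequal volumes and unequal initial concentrations, and it has no fixed residence time distribution.
\item[-] The water that comes back is not clean. Its concentration is a second control, and a cleaner effluent is paid for by a lower flow rate.
\end{itemize}
We deal with the first point by a comparison argument on all subsets of compartments, and with the second by splitting the pollutant into concentration levels. A single strategy turns out to be optimal for all levels at once.

The bioreactor is a chemostat of volume $V_r$, with growth function $\mu(\cdot)$ and unit yield \cite{SW}. As in \cite{GRRH}, it is small compared with the compartments and is taken at quasi-steady state. Its flow rate $Q$ and its effluent concentration $S_r$ are thus linked by $Q=V_r\mu(S_r)$. All our results concern this reduced model.\\

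\noindent{\bf Assumption A1.} The function $\mu(\cdot)$ is continuous on $\R_+$, with $\mu(0)=0$ and $\mu(s)>0$ for $s>0$.\\

\noindent{\bf Assumption A2.} The function $\mu(\cdot)$ satisfies A1 and is non-decreasing and concave.\\

The compartments $i\in N=\{1,\dots,n\}$ have volumes $V_i>0$, of sum $V$, and concentrations $S_i$. The reactor draws a flow $q_i^-$ from compartment $i$ and returns a flow $q_i^+$ to it. A flow $F_{ij}$ goes from $i$ to $j$. A {\em control} on $[0,T]$ is a family $(S_r,q^+,q^-,F)$ of bounded, measurable, non-negative functions such that
\begin{equation}\label{balance}
\sum_i q_i^+=\sum_i q_i^-=Q=V_r\mu(S_r),\qquad
q_i^++\sum_jF_{ji}=q_i^-+\sum_jF_{ij}\quad(i\in N).
\end{equation}
The last equalities keep the volumes constant. No bound common to all controls is imposed. The dynamics is
\begin{equation}\label{dyn}
V_i\dot S_i=q_i^+(S_r-S_i)+\sum_jF_{ji}(S_j-S_i),\qquad S_i(0)=S_i^0\geq0 .
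\end{equation}
A control is {\em admissible} when $QS_r\leq\sum_iq_i^-S_i$, that is, when the biomass in the reactor is non-negative. The series model of \cite{GRRH} is the case $n=2$, $q_2^+=F_{21}=q_1^-=Q$, with all other flows zero. Diffusion, dead zones, recirculation loops and multiple pumps are other choices of $q^\pm$ and $F$.\\

\noindent{\bf Problem:} Given a threshold $\Sl>0$, find the infimum $T^{opt}$ of the times at which an admissible control reaches the target $\mathcal T=\{S:\max_iS_i\leq\Sl\}$. We write $M=\sum_iV_iS_i$ for the mass of pollutant and assume $M(0)>V\Sl$, since otherwise stirring alone comes arbitrarily close to $\mathcal T$. Section 2 proves an inequality for the washout of a tracer. Section 3 gives $T^{opt}$ for given volumes (Proposition \ref{main}, the main result). Section 4 optimizes the volumes and bounds the gain over the results of \cite{GRRH}. Section 5 discusses the consequences.

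\section{The washout of a tracer}

Let $X_1,\dots,X_n$ be independent exponential random variables of means $V_1,\dots,V_n$. For $A\subset N$ and $a\geq0$, we define $V_A=\sum_{i\in A}V_i$, $X_A=\sum_{i\in A}X_i$ and
\[
P_A(a)=\P(X_A>a),\qquad G_A(a)=\E(X_A-a)_+=\int_a^\infty P_A(b)\,db .
\]
Both functions vanish when $A=\emptyset$. Otherwise $P_A$ is continuous, positive and strictly decreasing from $1$ to $0$. One has $G_A(0)=V_A$, and $P_A\leq P_B$ when $A\subset B$.

The {\em cascade} on $\{1,\dots,k\}$ is the choice $q_k^+=F_{k,k-1}=\dots=F_{21}=q_1^-=Q$, with all other flows zero.

\begin{lemma}\label{lemG}
For every $i\in A$, one has
\begin{equation}\label{memory}
G_A-G_{A\setminus\{i\}}=V_iP_A .
\end{equation}
In particular $G_A\leq V_AP_A$. If the cascade on $\{1,\dots,k\}$ starts at concentration $1$ and receives a volume $a$ of water at concentration $0$, then compartment $i$ has concentration $P_{\{i,\dots,k\}}(a)$, and the cascade contains the mass $G_{\{1,\dots,k\}}(a)$.
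\end{lemma}

{\em Proof.}
For real $y$, the quantity $\E(y+X_i)_+-y_+$ equals $V_i$ if $y\geq0$ and $V_ie^{y/V_i}$ if $y<0$. In both cases it is $V_i\P(y+X_i>0)$. Taking $y=X_{A\setminus\{i\}}-a$ and averaging gives (\ref{memory}). Removing the elements of $A$ one at a time gives $G_A\leq V_AP_A$.

The derivative of (\ref{memory}) is $V_iP_A'=P_{A\setminus\{i\}}-P_A$. For $A=\{i,\dots,k\}$, these are the equations of the cascade, with the pumped volume in place of time. The mass follows by summing (\ref{memory}) over these sets.\qed\\

We now fix any control, a set $D\subset N$ and a measurable set $E\subset[0,T]$. Consider a tracer that initially fills the compartments of $D$ and is present in the effluent except at the times of $E$:
\begin{equation}\label{tracer}
V_i\dot z_i=q_i^+(z_r-z_i)+\sum_jF_{ji}(z_j-z_i),\qquad z_i(0)=\one_D(i),\qquad z_r=1-\one_E .
\end{equation}
Let $w(t)=\int_0^tQ\,\one_E$ be the volume of tracer-free water received up to time $t$.

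\begin{lemma}\label{key}
For every control and every $t\in[0,T]$, one has $\sum_{i\in N}V_iz_i(t)\geq G_D(w(t))$.
\end{lemma}

{\em Proof.}
For $A\subset N$, put
\[
a_A(t)=w(t)+V_{N\setminus(A\cup D)},\qquad
\delta_A(t)=G_{A\cap D}(a_A(t))-\sum_{i\in A}V_iz_i(t),\qquad
\delta=\max_{A\subset N}\delta_A .
\]
These functions are Lipschitz, and $\delta(0)\leq0$ because $G_{A\cap D}\leq V_{A\cap D}$. We prove that $\dot\delta\leq0$ almost everywhere. The statement is then the inequality $\delta_N\leq0$.

Take $t\in(0,T)$ at which (\ref{balance}), (\ref{tracer}) and $\dot w=Q\one_E$ hold and $\delta$ is differentiable. Let $A$ attain the maximum at $t$. As $\delta-\delta_A$ has a minimum at $t$, one has $\dot\delta(t)=\dot\delta_A(t)$. Write $B=A\cap D$, $a=a_A(t)$ and $y=P_B(a)\in[0,1]$. We compare $\delta_A$ with its value on the sets obtained by removing or adding one compartment. By (\ref{memory}) and the monotonicity of $P_B$, this gives
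\[
\begin{array}{ll}
V_iz_i\leq G_B(a)-G_{B\setminus\{i\}}(a)=V_iy & \mbox{for } i\in A\cap D,\\[1.5mm]
V_iz_i\leq G_B(a)-G_B(a+V_i)\leq V_iy & \mbox{for } i\in A\setminus D,\\[1.5mm]
V_jz_j\geq G_{B\cup\{j\}}(a)-G_B(a)=V_jP_{B\cup\{j\}}(a)\geq V_jy\qquad & \mbox{for } j\in D\setminus A,\\[1.5mm]
V_jz_j\geq G_B(a-V_j)-G_B(a)\geq V_jy & \mbox{for } j\notin A\cup D .
\end{array}
\]
In the last line, $a\geq V_j$ by the definition of $a_A$. Thus $z_i\leq y$ inside $A$ and $z_j\geq y$ outside $A$.

By (\ref{balance}), equation (\ref{tracer}) can be written
\[
V_i\dot z_i=q_i^+(z_r-y)-q_i^-(z_i-y)+\sum_j\big[F_{ji}(z_j-y)-F_{ij}(z_i-y)\big].
\]
We sum over $i\in A$. The flows inside $A$ cancel. The terms in $q_i^-$ and the flows across the boundary of $A$ give non-negative contributions. Hence
\[
\sum_{i\in A}V_i\dot z_i\geq(z_r-y)\sum_{i\in A}q_i^+\geq-yQ\one_E=\frac{d}{dt}G_B(a_A(t)),
\]
which means $\dot\delta_A(t)\leq0$.\qed

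\begin{remark}
For $D=N$, $E=[0,T]$ and constant flows, Lemma \ref{key} combined with Jensen's inequality (see the proof of Proposition \ref{equal}) gives a bound that already follows from O'Cinneide's theorem \cite{OC}. The lemma adds that changing the flows with time does not help, for any given volumes, and that initially clean compartments are of no use as temporary storage.
\end{remark}

\section{The case of given volumes}

We number the compartments so that $S_1^0\geq\dots\geq S_n^0$, and put $S_0=S_1^0$. For $s\geq0$, $a\geq0$ and $u\in[0,S_0]$, we define
\[
D(s)=\{i:S_i^0>s\},\qquad W(a,u)=\int_0^uP_{D(s)}(a)\,ds,\qquad
\theta(u)=\left|\begin{array}{ll}
\dfrac{1}{V_r\mu(u)} & \mbox{if } 0<u<S_0,\\[3mm]
0 & \mbox{if } u=S_0 .
\end{array}\right.
\]
The set $D(s)$ is of the form $\{1,\dots,k\}$, and is not empty for $s<S_0$. The number $\theta(u)$ is the time needed to produce a unit volume of effluent at concentration $u$. The value $u=S_0$ stands for no treatment.

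To a control on $[0,T]$ we associate the functions
\[
\ell(s)=\int_0^TQ(t)\one_{\{S_r(t)\leq s\}}\,dt,\qquad
u(a)=\inf\{s\in[0,S_0):\ell(s)>a\},
\]
with $\inf\emptyset=S_0$. We call $u(\cdot)$ the {\em profile} of the control. It lists the effluent produced, from the cleanest to the dirtiest.

Conversely, let $u:\R_+\to(0,S_0]$ be non-decreasing and equal to $S_0$ for large $a$, and let $L=\inf\{a:u(a)=S_0\}$. The {\em sorted cascade driven by $u$} is the following control.
\begin{itemize}
\item[-] A total volume $L$ is pumped. When a volume $a$ remains to be pumped, which happens at time $\int_a^L\theta(u(b))\,db$, the effluent concentration is $S_r=u(a)$.
\item[-] At each time $t$, the flows are those of the cascade on $D(S_r(t))$.
\end{itemize}
Thus $S_r$ is non-increasing in time, and a compartment is added at the upstream end of the line as soon as the effluent is cleaner than it.

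\begin{proposition}\label{profile}
Under Assumption A1, any control on $[0,T]$ satisfies
\begin{equation}\label{two}
T\geq\int_0^\infty\theta(u(a))\,da,\qquad
M(T)\geq\int_0^{S_0}G_{D(s)}(\ell(s))\,ds=\int_0^\infty W(a,u(a))\,da .
\end{equation}
The sorted cascade driven by $u$ is admissible, has profile $u$ almost everywhere, and turns both inequalities into equalities.
\end{proposition}

{\em Proof.}
For $s<S_0$, the set $\{a:u(a)\leq s\}$ has measure $\ell(s)$. So the image of $da$ by $u$ and the image of $Q\,dt$ by $S_r$ coincide on $[0,S_0)$. They give no mass to $0$, since $\mu(0)=0$. The integral of $\theta(u(a))$ is therefore the measure of $\{t:0<S_r(t)<S_0\}$, which is at most $T$.

For $s\geq0$, let $z^s$ solve (\ref{tracer}) with $D=D(s)$ and $E=\{t:S_r(t)\leq s\}$. One has $S_i^0=\int_0^\infty z_i^s(0)\,ds$ and $S_r(t)=\int_0^\infty z_r^s(t)\,ds$. System (\ref{dyn}) is linear and cooperative. The variation of constants formula and Tonelli's theorem give $z^s\geq0$ and
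\begin{equation}\label{layers}
S_i(t)=\int_0^\infty z_i^s(t)\,ds .
\end{equation}
Lemma \ref{key}, applied to each $s<S_0$, gives the lower bound on $M(T)$. For each $a$, the set $\{s\in[0,S_0):\ell(s)\leq a\}$ is an interval with endpoints $0$ and $u(a)$. Writing $G_{D(s)}(\ell(s))=\int_0^\infty P_{D(s)}(a)\one_{\{\ell(s)\leq a\}}\,da$ and exchanging the integrals gives the equality in (\ref{two}).

Consider now the sorted cascade driven by $u$. Its profile and its duration are those announced, by construction. As $S_r<S_0$, one has $z^s=0$ for $s\geq S_0$. Fix $s<S_0$. There is a time $t_s\in[0,T]$ such that $S_r>s$ before $t_s$ and $S_r\leq s$ after $t_s$.

Before $t_s$, the connected compartments belong to $D(s)$ and $z_r^s=1$, so $z^s$ remains equal to $\one_{D(s)}$. After $t_s$, one has $z_r^s=0$ and all of $D(s)$ is connected. The other compartments are either isolated or upstream of $D(s)$, so they remain free of tracer. Hence the cascade on $D(s)$ receives a volume $\ell(s)$ of tracer-free water. By Lemma \ref{lemG}, the final mass of tracer is exactly $G_{D(s)}(\ell(s))$, and (\ref{layers}) gives equality in (\ref{two}).

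Finally, if $i$ is connected at time $t$, then $z_i^s(t)=1$ for all $s<S_r(t)$. So $S_i(t)\geq S_r(t)$ by (\ref{layers}), and the control is admissible.\qed\\

It remains to choose the profile. We use a Lagrange multiplier and minimize for each $a$ separately. For $\lambda>0$, define
\begin{equation}\label{scalar}
h_\lambda(a)=\min_{u\in(0,S_0]}\big\{\theta(u)+\lambda W(a,u)\big\}.
\end{equation}
The minimum is attained, because $\theta$ is lower semi-continuous and tends to $+\infty$ at $0$. Let $u_\lambda(a)$ be the smallest minimizer, and put $m(\lambda)=\int_0^\infty W(a,u_\lambda(a))\,da$. The monotonicity in the next lemma comes from the usual exchange argument for submodular functions \cite{Topkis}.

\begin{lemma}\label{mult}
Under Assumption A1, the function $u_\lambda$ is non-decreasing and equals $S_0$ for large $a$. The function $m$ is continuous and takes every value in $(0,M(0))$.
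\end{lemma}

{\em Proof.}
Let $a<a'$, and let $u$, $u'$ be minimizers at $a$, $a'$. If $u'<u$, the sum of the two optimality inequalities gives
\[
\int_{u'}^u\big(P_{D(s)}(a)-P_{D(s)}(a')\big)\,ds\leq0 .
\]
This is impossible, as $P_{D(s)}$ is strictly decreasing for $s<S_0$. So $u\leq u'$. It follows that $u_\lambda$ is non-decreasing and that the minimizer is unique except for countably many $a$.

On $(0,S_0)$, the function $\theta$ is bounded below by some $\theta_0>0$. Hence $u_\lambda(a)=S_0$ whenever $\lambda W(a,S_0)<\theta_0$. This holds for large $a$, and for all $a$ when $\lambda S_0<\theta_0$. Notice that
\[
0\leq W(a,u)\leq W(a,S_0),\qquad\int_0^\infty W(a,S_0)\,da=\int_0^{S_0}V_{D(s)}\,ds=M(0).
\]
So $m(\lambda)=M(0)$ for small $\lambda$, and dominated convergence applies to $m$. If $\lambda_k\to\lambda>0$, every limit point of $u_{\lambda_k}(a)$ is a minimizer for $\lambda$, by lower semi-continuity. Thus $u_{\lambda_k}\to u_\lambda$ almost everywhere, and $m$ is continuous. Finally, $W(a,u_\lambda(a))\leq u+\theta(u)/\lambda$ for every $u\in(0,S_0)$, which shows that $m(\lambda)\to0$ as $\lambda\to\infty$.\qed

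\begin{proposition}\label{main}
Under Assumption A1, for any number of compartments, any volumes and any initial condition with $M(0)>V\Sl$, one has $T^{opt}=\Theta(\Sl)$, where
\begin{equation}\label{value}
\Theta(\Sl)=\max_{\lambda>0}\left\{\int_0^\infty h_\lambda(a)\,da-\lambda V\Sl\right\}.
\end{equation}
More precisely:
\begin{itemize}
\item[i.] No control brings the mean concentration $M/V$ down to $\Sl$ before the time $\Theta(\Sl)$.
\item[ii.] If $m(\lambda)=V\Sl$, the sorted cascade driven by $u_\lambda$ brings it down to $\Sl$ at exactly that time. Its flow rate is non-increasing.
\item[iii.] For $0<\eta<\Sl$ and $f>0$, a sorted cascade followed by a stirring phase with $Q=0$ and $F_{ij}=fV_iV_j/V$ reaches $\mathcal T$ in a time at most $\Theta(\Sl-\eta)+f^{-1}\ln(S_0/\eta)$.
\end{itemize}
\end{proposition}

{\em Proof.}
Define first $\Theta$ with a supremum in (\ref{value}). If $M(T)\leq V\Sl$, Proposition \ref{profile} gives, for every $\lambda>0$,
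\[
T+\lambda V\Sl\geq\int_0^\infty\big[\theta(u(a))+\lambda W(a,u(a))\big]\,da\geq\int_0^\infty h_\lambda(a)\,da .
\]
This proves i. By Lemma \ref{mult}, there is $\lambda$ with $m(\lambda)=V\Sl$. For the sorted cascade driven by $u_\lambda$, one has $M(T)=V\Sl$ and both inequalities above are equalities. So its duration is $\Theta(\Sl)$, and the supremum is attained at $\lambda$.

Let $a<a'<L$. If $\mu(u_\lambda(a))>\mu(u_\lambda(a'))$, then $u_\lambda(a)$, which is at most $u_\lambda(a')$, would do strictly better than $u_\lambda(a')$ in (\ref{scalar}) at $a'$. Hence the flow rate is non-decreasing in $a$, that is, non-increasing in time. This proves ii.

For iii, apply ii with the threshold $\Sl-\eta$. At the end of this phase, all concentrations are at most $S_0$. During the stirring, $M$ is constant and $\dot S_i=f(M/V-S_i)$. After a time $f^{-1}\ln(S_0/\eta)$, every $S_i$ is at most $M/V+\eta=\Sl$.

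The function $\Theta$ is finite and convex on $(0,M(0)/V)$, hence continuous. Letting $f\to\infty$ and then $\eta\to0$ gives $T^{opt}\leq\Theta(\Sl)$. The reverse inequality follows from i, since $M\leq V\Sl$ on $\mathcal T$.\qed\\

For a uniform initial concentration $S_0$, one has $W(a,u)=uP_N(a)$. In (\ref{scalar}), treating is then better than stopping exactly when $\lambda V_rP_N(a)g(S_0)>1$, where
\[
g(S)=\max_{0\leq s\leq S}\mu(s)(S-s).
\]
So the treatment starts with a concentration $\sigma$ that attains the maximum in $g(S_0)$. For the Monod law $\mu(s)=\mu_{\max}s/(K+s)$, one has $\sigma=\sqrt{K^2+KS_0}-K$, and (\ref{scalar}) gives
\begin{equation}\label{monod}
u_\lambda(a)=\sigma\sqrt{\frac{P_N(L)}{P_N(a)}}\quad(a<L),\qquad
T^{opt}=\frac{1}{V_r\mu_{\max}}\left(L+\frac{K}{\sigma\sqrt{P_N(L)}}\int_0^L\sqrt{P_N}\right),
\end{equation}
where $L$ solves $\sigma\sqrt{P_N(L)}\int_0^L\sqrt{P_N}+S_0G_N(L)=V\Sl$. For $n=1$, this is the trajectory of the optimal feedback of \cite{GRRH}.

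\section{Consideration of the number and volumes of the compartments}

In this section the initial concentration is uniform, equal to $S_0=R\,\Sl$ with $R>1$, and the total volume $V$ is fixed. We denote by $T_n$ the value of $T^{opt}$ for $n$ compartments of volume $V/n$. In that case
\[
P_N(a)=p_n(a/V),\qquad p_n(x)=e^{-nx}\sum_{k=0}^{n-1}\frac{(nx)^k}{k!} .
\]
For the homogeneous resource, the optimal feedback makes $\dot S$ as negative as possible \cite[Proposition 2]{GRRH}, so that
\begin{equation}\label{T1}
T_1=\frac{V}{V_r}\int_{\Sl}^{S_0}\frac{dS}{g(S)} .
\end{equation}

\begin{proposition}\label{equal}
Under Assumption A1, a uniformly polluted resource with at most $n$ compartments satisfies $T^{opt}\geq T_n$. Equality holds only for $n$ compartments of equal volumes.
\end{proposition}

{\em Proof.}
Complete the list of volumes with zeros to obtain $n$ numbers, and assume that they are not all equal. Write $X_N=\sum_iV_iY_i$, where the $Y_i$ are independent exponential variables of mean $1$, and let $Y=\sum_iY_i$. Given $Y$, the vector $(Y_i/Y)_i$ is uniform on the simplex. So the conditional law of $X_N$ has mean $VY/n$ and support $[Y\min_iV_i,Y\max_iV_i]$. Jensen's inequality gives
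\[
G_N(a)\geq\E(VY/n-a)_+ ,
\]
and the right-hand side is the function $G_N$ of $n$ equal compartments. The inequality is strict for $a>0$, since $a$ is interior to that support with positive probability.

Take the optimal profile $u_\lambda$ of the given resource, and use it to drive the cascade of $n$ equal compartments. By Proposition \ref{profile}, the duration is the same. The final mass is strictly less than $V\Sl$, because $\ell(s)>0$ for $s$ close to $S_0$. The mean concentration has thus reached $\Sl$ strictly earlier, and $T_n<T^{opt}$ by Proposition \ref{main}.i.\qed\\

We now bound the benefit of inhomogeneity. Define
\[
H(R)=\left|\begin{array}{ll}R&\mbox{if } 1<R\leq2,\\[1mm] 2+\ln(R-1)&\mbox{if } R\geq2 .\end{array}\right.
\]

\begin{proposition}\label{gain}
Under Assumption A2, if a control brings a uniformly polluted resource with $n$ compartments to $\mathcal T$ at time $T$, then
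\[
\frac{T_1}{T}\leq\min\{n,H(R)\}.
\]
For each $n$, the supremum of $T_1/T_n$ over $R$ and $\mu$ is $n$. For each $R$, its supremum over $n$ and $\mu$ is $H(R)$. The value $n$, and the value $H(R)$ when $R\geq2$, are already approached by a cascade with a constant flow rate and no stirring.
\end{proposition}

{\em Proof.}
We begin with the bound $n$. For $n$ equal compartments and $a\geq0$,
\[
G_N(a)\geq\sum_i\E(X_i-a)_+=Ve^{-na/V}.
\]
The right-hand side is the function $G$ of the homogeneous resource, evaluated at $na$. Let $u$ be the optimal profile for $n$ equal compartments, and drive the homogeneous resource by $a\mapsto u(a/n)$. This multiplies $\ell$ and the duration by $n$. By Proposition \ref{profile}, the final mass is at most $V\Sl$. Hence $T_1\leq nT_n\leq nT$.

For the bound $H(R)$, let $u$ be the profile of the given control. By Jensen's inequality, $G_N(a)\geq(V-a)_+$. So (\ref{two}) gives
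\[
V\Sl\geq\int_0^{S_0}(V-\ell(s))_+\,ds=\int_0^Vu(a)\,da .
\]
Let $x\in(0,V]$ be the measure of $\{a<V:u(a)<S_0\}$, and let $s$ be the mean of $u$ on this set. Then $x(S_0-s)\geq V(S_0-\Sl)$, which forces $s\leq\Sl$. As $1/\mu$ is convex, (\ref{two}) also gives
\begin{equation}\label{plug}
T\geq\frac{x}{V_r\mu(s)}\geq\frac{V(S_0-\Sl)}{V_r\,\mu(s)(S_0-s)} .
\end{equation}
If $s>S_0/2$, concavity gives $\mu(s)(S_0-s)\leq\mu(S_0/2)\,2s(S_0-s)/S_0\leq\mu(S_0/2)S_0/2$. So the outer inequality in (\ref{plug}) holds for some positive $s\leq s_0=\min\{\Sl,S_0/2\}$.

By A2, $\mu(v)\geq\mu(s)\min\{v/s,1\}$ for all $v\geq0$. Therefore $g(S)\geq\mu(s)k_s(S)$, where $k_s(S)=S^2/(4s)$ for $S\leq2s$ and $k_s(S)=S-s$ for $S\geq2s$. For $S\leq S_0$, the quotient $(S_0-s)/k_s(S)$ equals $(S_0-s)/(S-s)$ when $s\leq S/2$, and $4s(S_0-s)/S^2$ when $s\geq S/2$. It is thus non-decreasing in $s$ on $(0,S_0/2]$. With (\ref{T1}) and (\ref{plug}), we obtain
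\[
\frac{T_1}{T}\leq\frac{S_0-s_0}{S_0-\Sl}\int_{\Sl}^{S_0}\frac{dS}{k_{s_0}(S)}=H(R).
\]

We turn to the examples. They all use the cascade of $n$ equal compartments with a constant effluent concentration $s$. After a volume $L$ is pumped, which takes the time $L/(V_r\mu(s))$, Lemma \ref{lemG} gives
\[
\max_iS_i=s+(S_0-s)P_N(L),\qquad M=Vs+(S_0-s)G_N(L).
\]

Fix $n$, and take $s=\Sl/2$ and $\mu(v)=\min\{v,s\}$. Then $g(S)\leq sS$, so $T_1\geq V\ln R/(V_rs)$. The target is reached once $p_n(L/V)\leq1/(2R)$. As $R\to\infty$, this happens for $L=(1+o(1))V\ln R/n$. The ratio of the two times tends to $n$.

Fix $R\geq2$, and take $\mu(v)=\min\{v,\Sl\}$. Then (\ref{T1}) gives $T_1=VH(R)/(V_r\Sl)$. For any $s<\Sl$ and $L>V$, the target is reached when $n$ is large, since $P_N(L)\to0$ by the law of large numbers. The time $L/(V_rs)$ is as close as we wish to $V/(V_r\Sl)$.

Fix $R<2$, and take $\mu(v)=v$ and $s=S_0/2$. Then $T_1=4V(R-1)/(V_rS_0)$. As $n\to\infty$, one has $G_N(L)\to(V-L)_+$. So for any $L>2V(1-1/R)$, one has $M<V\Sl$ when $n$ is large. By Proposition \ref{main}, $\limsup_nT_n\leq4V(1-1/R)/(V_rS_0)=T_1/R$.\qed

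\begin{remark}
The function $\min\{v,b\}$ is within a factor $2^{1/k}$ of $v(1+(v/b)^k)^{-1/k}$, which is smooth, increasing and concave for every integer $k\geq1$. The bounds therefore remain sharp under the assumptions of \cite{GRRH}. In particular, the two-compartment geometry of \cite{GRRH} never divides the treatment time of a uniformly polluted resource by more than $2$, and it can come arbitrarily close to this factor.
\end{remark}

We finally consider small thresholds, for a fixed growth function. Let $\overline\Phi$ be the tail of the standard normal law, and define
\[
C_n=\left(\int_0^\infty\sqrt{p_n(x)}\,dx\right)^2,\qquad
\kappa=\int_\R\Big(\sqrt{\overline\Phi(z)}-\one_{\{z<0\}}\Big)\,dz\approx0.704 .
\]
One has $C_1=4$. An integration by parts gives $C_2=\big(1+\sqrt{2\pi e}\;\overline\Phi(1)\big)^2\approx2.741$.

\begin{proposition}\label{deep}
Under Assumption A2, with $\mu'(0)<\infty$ and $S_0$ fixed, put $\tau=V/(V_r\mu'(0)\Sl)$.
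\begin{itemize}
\item[i.] For each $n$, $T_n/\tau\to C_n$ as $\Sl\to0$. Moreover, $C_n=1+2\kappa/\sqrt n+o(1/\sqrt n)$ as $n\to\infty$.
\item[ii.] For two compartments in series without stirring, as in \cite{GRRH}, and any fixed $p=V_1/V\in(0,1)$, the minimal time $T^{ser}$ satisfies $\liminf_{\Sl\to0}T^{ser}/\tau\geq\pi$.
\end{itemize}
\end{proposition}

{\em Proof.}
Let $I=\int_0^\infty\sqrt{P_N}=V\sqrt{C_n}$. The optimal profile satisfies $\int_0^LuP_N+S_0G_N(L)=V\Sl$, so $L\to\infty$ as $\Sl\to0$. Since $\mu(u)\leq\mu'(0)u$, the Cauchy--Schwarz inequality gives
\[
V_r\mu'(0)\,T_n\cdot V\Sl\geq\int_0^L\frac{da}{u}\int_0^LuP_N\geq\left(\int_0^L\sqrt{P_N}\right)^2\longrightarrow I^2 .
\]
Conversely, define $L$ by $P_N(L)=R^{-3/2}$, and put $b=(V\Sl-S_0G_N(L))/I$. As $G_N\leq VP_N$, one has $b\sim V\Sl/I$. Take $u=b/\sqrt{P_N}$ on $[0,L)$ and $u=S_0$ afterwards. On $[0,L)$, one has $u\leq bR^{3/4}\to0$. The cascade driven by $u$ ends with $M\leq bI+S_0G_N(L)=V\Sl$. Its duration is at most $(1+o(1))I/(V_r\mu'(0)b)=(1+o(1))C_n\tau$. This proves the limit in i.

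The variable $Z_n=\sqrt n(X_N/V-1)$ has mean $0$, variance $1$ and fourth moment $3+6/n\leq9$. One has
\[
\sqrt n\big(\sqrt{C_n}-1\big)=\int_\R\Big(\sqrt{\P(Z_n>z)}-\one_{\{z<0\}}\Big)\,dz .
\]
By Markov's inequality, the integrand is bounded in absolute value by $\min\{1,3/z^2\}$. The central limit theorem and dominated convergence show that the integral tends to $\kappa$.

For ii, let $\rho=-P_N'$ be the density of $X_1+X_2$. Consider any control of the series model that reaches $\mathcal T$ at time $T$. Let $L$ be the total pumped volume, and let $v(a)$ be the effluent concentration when a volume $a$ remains to be pumped. With the pumped volume in place of time, the system is linear with constant coefficients. Lemma \ref{lemG} gives
\[
S_1(T)=S_0P_N(L)+\int_0^Lv\rho\leq\Sl .
\]
So $P_N(L)\leq1/R$ and, as above, $V_r\mu'(0)\,T\,\Sl\geq(\int_0^L\sqrt\rho)^2$. It suffices to prove that $J=(\int_0^\infty\sqrt\rho)^2/V\geq\pi$. By scaling and symmetry, we may take $V=1$ and $p\leq1/2$.

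For $p=1/2$, $\rho(a)=4ae^{-2a}$ and $J=\pi$. For $p<1/2$, $\rho(a)=(e^{-a/(1-p)}-e^{-a/p})/(1-2p)$. The substitution $y=\exp\big(-\frac{(1-2p)a}{p(1-p)}\big)$ yields a Beta integral, and
\[
J=\pi\varphi(x),\qquad\varphi(x)=\frac{\Gamma(x+1)^2}{(x+\frac14)\,\Gamma(x+\frac12)^2},\qquad x=\frac{p}{2(1-2p)} .
\]
The inequality $\varphi>1$ is classical \cite{Watson}. Indeed, $\varphi$ tends to $1$ at infinity, and $\varphi(x+1)<\varphi(x)$ because $(x+\frac12)^2(x+\frac54)-(x+1)^2(x+\frac14)=\frac1{16}$.\qed

\section{Discussion and numerical example}

The results suggest the following rules for the design of a treatment.\\
1. Formula (\ref{value}) is a benchmark for any arrangement of pumps, pipes and mixers. It requires only scalar optimizations and quadratures, whatever the number of compartments.\\
2. Nothing is lost by connecting the compartments in series, from the cleanest to the dirtiest, leaving aside those that are cleaner than the effluent. Stirring is needed only at the end. When fast stirring is available, the flow rate never has to increase, in contrast with the series model of \cite{GRRH}.\\
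3. For a uniform pollution, compartments of equal volumes are best. Under Assumption A2, the gain over a homogeneous resource is at most $\min\{n,H(R)\}$. For a fixed Monod law and a fixed $n$, it tends to $4/C_n<4$ as the threshold tends to $0$.\\
4. In the same limit, the best use of two compartments takes about $2.741\,\tau$. The series model of \cite{GRRH} takes at least $\pi\tau$, so it is improved by more than $12\%$. The two-patch model of \cite{RRR} takes $4\tau$, because its optimal feedback keeps a uniform state uniform. With more compartments, the excess over $\tau$ decreases only like $n^{-1/2}$.\\

As an example, take the data of \cite{GRRH}: the Monod law with $\mu_{\max}=1\,s^{-1}$ and $K=1\,mol.m^{-3}$, volumes $V=1000\,m^3$ and $V_r=1\,m^3$, and $S_0=1\,mol.m^{-3}$. For $\Sl=0.01\,mol.m^{-3}$, formula (\ref{monod}) gives $T_1\approx4.05\cdot10^5\,s$ and $T_2\approx2.78\cdot10^5\,s$. By (\ref{plug}), no number of compartments allows less than $V/(V_r\mu(\Sl))=1.01\cdot10^5\,s$.

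The lower bounds remain valid under any restriction on the flows. The construction that approaches them, however, needs compartments that can be isolated and reconnected, and a fast final stirring to pass from the mean concentration to the target $\mathcal T$. The exact minimal time under a bound on the internal flows is not determined here. Neither is the largest gain for a given pair $(n,R)$, since each bound of Proposition \ref{gain} is shown to be sharp only when the other parameter is free.

\end{document}
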